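# Induction Heads Erase the N-Grams They Interpolate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A soft induction head predicts the next token from exact and partial context matches, with an attention weight $\beta_r$ for each lag $r$. We determine what such a head writes when it is sampled on its own output. Almost surely the text settles on a Markov kernel with positive entries, and this kernel depends on lag $r$ if and only if $\sum_t e^{-\beta_r(t)}/t<\infty$, where $t$ is the context length. Thus every head with fixed finite weights eventually writes i.i.d. text, and the critical growth of the weights is $\log\log t$. At a second threshold, $\frac12\log t$, the law of the text becomes equivalent to that of the exact Bayesian sampler. For fixed weights we find the exact forgetting exponent, and we show that the i.i.d. limit persists for arbitrary bounded queries and keys, provided a key does not see the token it copies.

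## 1 Introduction

Induction heads look up earlier occurrences of the current context and copy what came next (Olsson et al., 2022). On Markov data they estimate transition probabilities in context (Edelman et al., 2024). D'Angelo et al. (2026) showed that they smooth this estimate in two ways. Finite attention weights interpolate between exact and partial matches, and a beginning-of-sequence (BOS) token adds pseudo-counts. In their experiments with Dirichlet priors, either mechanism brings the head close to the Bayes predictor.

That comparison concerns a head that reads text from an external source. During generation, the head appends each sample to its context and later smooths it again. Pseudo-counts tolerate this feedback: a hard head with a BOS token samples exactly from a posterior mixture of Markov chains. Interpolation has no such guarantee, which leads to our question:

> *Which dependencies survive when a soft induction head continues its own text?*

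**Contributions.** We answer this for every order, every finite vocabulary and every nondecreasing schedule of nonnegative weights.

- **A zero–one law for each lag.** Lag $r$ survives almost surely if $\sum_t e^{-\beta_r(t)}/t$ converges, and disappears almost surely otherwise (Theorem 3.1). The same series decides whether a long Markov prompt is continued faithfully (Proposition 4.1).
- **When interpolation can replace pseudo-counts.** The law of the text is equivalent to the Bayesian one if $\sum_t e^{-2\beta_r(t)}<\infty$ for all $r$, and singular to it otherwise (Theorem 4.2).
- **Fixed weights.** Dependence decays as a power of $t$, with exponent given by a spectral gap (Theorem 4.3). No other choice of bounded keys and queries prevents the decay, as long as keys precede the tokens they copy (Theorem 4.4).

For a common weight $\beta(t)$ there are three regimes:

| Example of $\beta(t)$ | Limiting text | Law relative to the Bayesian sampler |
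|---|---|---|
| constant, or $\log\log t$ | i.i.d. | singular |
| $2\log\log t$, or $\frac12\log t$ | Markov of full order | singular |
| $\log t$ | Markov of full order | equivalent |

Earlier results on long generation assume an equilibrium regime (Xu and Fang, 2026) or prove convergence at high temperature (Blumer et al., 2026). We need neither condition, and we allow unbounded weights. Appendix B gives a fuller comparison.

## 2 Preliminaries

Let $V$ be a vocabulary of size $d\ge2$, let $k\ge1$, and put $U=V^k$. The context at time $t$ is $u_t=(x_{t-k+1},\dots,x_t)$, and its token at *lag* $r\in[k]$ is $x_{t-r+1}$.

A *kernel* is a row-stochastic $U\times V$ matrix $p$, with rows $p(u)$ and entries $p(u,m)$. It *depends on lag $r$* if $p(u)\ne p(v)$ for some $u,v$ that differ only at lag $r$. We write $|\cdot|$ for the largest absolute entry of an array, $\mathbf e_i$ for a coordinate vector, and $\operatorname{osc}(p)=\max_{u,v}|p(u)-p(v)|$.

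### 2.1 The Soft Context-Matching Estimator

Let $N_t(u,m)=\#\{s\in[k+1,t]:u_{s-1}=u,\ x_s=m\}$ and $N_t(u)=\sum_mN_t(u,m)$. The empirical kernel is $p_t(u,m)=N_t(u,m)/N_t(u)$, taken uniform if $N_t(u)=0$.

The two-layer transformer of D'Angelo et al. (2026, Proposition 3.1) has lag weights $\beta_1,\dots,\beta_k$ and a BOS score $\kappa$. We let these depend on $t$. Dividing the numerator and denominator of its output by $e^{\sum_r\beta_r}$ gives

$$
P_t(u,m)=\frac{\alpha_t+\sum_v w_t(u,v)N_t(v,m)}{d\alpha_t+\sum_v w_t(u,v)N_t(v)},
\qquad
w_t(u,v)=\prod_{r:\ u,v\text{ differ at lag }r}\varepsilon_r(t),
\tag{1}
$$

where $\varepsilon_r(t)=e^{-\beta_r(t)}$ and $\alpha_t=e^{\kappa(t)-\sum_r\beta_r(t)}/d$. We take (1) as the definition, with parameters $\beta_r(t)$ and $\alpha_t$. A head without BOS has $\alpha_t=0$, and a hard head has $\beta_r=\infty$.

### 2.2 Generation

Fix a prompt $x_1,\dots,x_T$ with $T\ge k$, and let $\mathcal F_t=\sigma(x_1,\dots,x_t)$. For $t\ge T$, draw $x_{t+1}$ from $P_t(u_t)$. We assume the following.

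- **(A1)** The parameters are deterministic, each $\beta_r(t)\in[0,\infty]$ is nondecreasing in $t$, and $0\le\alpha_t\le\bar\alpha<\infty$.
- **(A2)** For some $\delta>0$, we have $\alpha_t+\sum_vw_t(u,v)N_T(v,m)\ge\delta$ for all $t\ge T$, $u$ and $m$.

A condition like (A2) is needed because a head without BOS never produces a token it has not seen. It holds in each of these cases:

- $\alpha_t$ is a positive constant, and the prompt is arbitrary;
- the weights are bounded, and every token occurs in the prompt after position $k$;
- the prompt contains every $(k+1)$-gram.

## 3 Induction Heads as Generators

### 3.1 Main Result

Define the set of *retained lags*

$$
\mathcal R=\Big\{r\in[k]:\ \sum_t \frac{e^{-\beta_r(t)}}{t}<\infty\Big\}.
$$

**Theorem 3.1 (Zero–one law for lags).** *Under (A1) and (A2), the following hold almost surely.*

1. *Both $p_t$ and $P_t$ converge to a random kernel $\Pi$ whose entries are all positive.*
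2. *If $u$ and $v$ agree at every lag in $\mathcal R$, then $\Pi(u)=\Pi(v)$.*
3. *If $u$ and $v$ differ at some lag in $\mathcal R$, then $\Pi(u,m)\neq\Pi(v,m)$ for every $m$.*

*In particular, $\Pi$ depends on exactly the lags in $\mathcal R$.*

For $\beta_r(t)=b_r\log\log t$, lag $r$ survives exactly when $b_r>1$. Every subset of lags can be retained, so the limit may be a lower-order chain or a skip-gram chain. The pseudo-count does not enter the criterion.

Generation is more demanding than prediction. On text from a positive Markov kernel, (1) is consistent whenever all weights tend to infinity, however slowly. A head with $\beta_r(t)=\log\log t$ therefore learns every such order-$k$ chain in context, yet writes asymptotically i.i.d. text.

The series has a simple origin. Step $t$ changes a row of $p_t$ by order $1/t$, and a fraction of order $\varepsilon_r(t)$ of that change comes from rows that differ at lag $r$. The two difficulties are to show that no context becomes rare, and that rows with summable interaction never meet by chance.

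### 3.2 Proof of Theorem 3.1

#### 3.2.1 No transition dies out

**Lemma 3.2.** *Almost surely, $\inf_{t\ge T}P_t(u,m)>0$ and $\liminf_t N_t(u,m)/t>0$ for all $u,m$.*

*Proof.* Fix $m$ and put $\delta'=\delta/(2d^k)$. Define

$$
n_t(v)=N_t(v)-N_T(v),\qquad S_t(v)=\delta'+N_t(v,m)-N_T(v,m).
$$

The numerator of (1) is at least $\delta/2+\sum_vw_t(u,v)S_t(v)$. The denominator is at most $d\bar\alpha+T+\sum_vw_t(u,v)n_t(v)$. Let $\ell_t$ be the minimum of $\delta/(2d\bar\alpha+2T)$ and all ratios $S_s(v)/n_s(v)$ with $T\le s\le t$ and $n_s(v)>0$. Then $\ell_t$ is positive and nonincreasing, and $P_t(u,m)\ge\ell_t$ for all $u$.

Let $I_t(v)=\sum_{s=T}^{t-1}\mathbf 1\{u_s=v\}P_s(v,m)$. The martingale

$$
\sum_s \mathbf 1\{u_s=v\}\,\frac{\mathbf 1\{x_{s+1}=m\}-P_s(v,m)}{(1+I_{s+1}(v))^{2/3}}
$$

has predictable variation at most $\int_0^\infty(1+y)^{-4/3}dy$, so it is almost surely bounded. Summation by parts gives $|S_t-\delta'-I_t|=O((1+I_t)^{2/3})$. Since $S_t\ge\delta'$, this implies $1+I_t=O(S_t)$. Hence there is a finite random $\Theta>0$ with

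$$
I_t(v)-S_t(v)\le\Theta\,S_t(v)^{2/3}\qquad\text{for all }t,v.
\tag{2}
$$

The bound on $\ell_t$ now follows pathwise. Put $J_t(v)=\sum_{s=T}^{t-1}\mathbf 1\{u_s=v\}(\ell_s-\ell_t)$, so that

$$
J_t(v)-J_{t-1}(v)=n_t(v)(\ell_{t-1}-\ell_t)\ge0 .
$$

If $\ell_t<\ell_{t-1}$, some $v$ satisfies $S_t(v)=\ell_tn_t(v)$. For this $v$, (2) gives $J_t(v)\le I_t(v)-S_t(v)\le\Theta S_t(v)^{2/3}$. Therefore

$$
\log\frac{\ell_{t-1}}{\ell_t}\le\frac{\ell_{t-1}-\ell_t}{\ell_t}=\frac{J_t(v)-J_{t-1}(v)}{S_t(v)}
\le\int_{J_{t-1}(v)}^{J_t(v)}\frac{dy}{\max\{\delta',(y/\Theta)^{3/2}\}} .
$$

For each $v$ these intervals have disjoint interiors, and the integral over $(0,\infty)$ is finite. Summing over $t$ gives $\inf_t\ell_t>0$.

By the strong law for bounded martingale differences, the number of occurrences of a word $\omega m$ up to time $t$ is $\sum_{T\le s<t}\mathbf 1\{\omega\text{ ends at }s\}P_s(u_s,m)+o(t)$. Induction on the length of the word proves the second claim. ∎

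#### 3.2.2 The empirical kernel as an averaging system

For $h>0$, let $G_t$ be the event that $N_t(u,m)\ge ht$ for all $u,m$. Let $\Omega_h$ be the event that $G_t$ holds for all large $t$. By Lemma 3.2 it suffices to work on $\Omega_h$ for a fixed $h$. Below, $c$ and $C$ are positive deterministic constants that may depend on $h$. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ refer to $t\to\infty$ on the event under discussion.

Let $\mathcal K_h$ be the compact convex set of kernels with all entries at least $h$. On $G_t$, both $p_t$ and $P_t$ belong to $\mathcal K_h$. A kernel $p\in\mathcal K_h$ induces an irreducible chain on contexts, with transition matrix $\hat p$, stationary law $\mu_p$ and fundamental matrix $Z_p=(I-\hat p+\mathbf 1\mu_p)^{-1}$. All three are smooth in $p$.

Define the smoothed kernel

$$
\Gamma_t(p)(u)=\frac{\sum_vw_t(u,v)\mu_p(v)\,p(v)}{\sum_vw_t(u,v)\mu_p(v)} ,
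$$

which lies in $\mathcal K_h$. Let $L_t(p)$ be the $U\times U$ matrix with zero row sums and off-diagonal entries

$$
L_t(p)(u,v)=\frac{\mu_{\Gamma_t(p)}(u)}{\mu_p(u)}\cdot\frac{w_t(u,v)\mu_p(v)}{\sum_{v'}w_t(u,v')\mu_p(v')} .
$$

The denominators are bounded below because $w_t(u,u)=1$. Thus, for $u\ne v$ and $p,\tilde p\in\mathcal K_h$,

$$
c\,w_t(u,v)\le L_t(p)(u,v)\le C\,w_t(u,v),\qquad
|L_t(p)(u,v)-L_t(\tilde p)(u,v)|\le C\,w_t(u,v)\,|p-\tilde p|.
\tag{3}
$$

**Lemma 3.3.** *There are martingale differences $\xi_{t+1}\in\mathbb R^{U\times V}$ with $|\xi_{t+1}|\le C$ such that, on $\Omega_h$ and for all large $t$,*

$$
p_{t+1}-p_t=\tfrac1tL_t(p_t)p_t+E_t-E_{t+1},\qquad |E_t-M_t|\le \frac Ct,\qquad M_t=\sum_{s\ge t}\frac{\xi_{s+1}}s .
\tag{4}
$$

*Moreover, on $G_t$, for every $\varphi\in\mathbb R^U$ and $m\in V$,*

$$
\operatorname{Var}\big(\langle\varphi,\xi_{t+1}(\cdot,m)\rangle\mid\mathcal F_t\big)\ge\tfrac12h^2\varphi(u_t)^2-C|\varphi|^2|\Gamma_t(p_t)-p_t|^2 .
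\tag{5}
$$

*Proof.* We use the Poisson-equation method (Benveniste et al., 1990). Work on $G_t$ and write $\Gamma=\Gamma_t(p_t)$.

The row vector $N_t=(N_t(u))_u$ counts $u_k,\dots,u_{t-1}$, while $N_t\hat p_t$ counts $u_{k+1},\dots,u_t$. So $N_t(I-\hat p_t)=O(1)$, and multiplying by $Z_{p_t}$ gives $N_t=t\mu_{p_t}+O(1)$. It follows that $P_t=\Gamma+O(1/t)$.

Only row $u_t$ of $p_t$ changes at the next step, by $(\mathbf e_{x_{t+1}}-p_t(u_t))/(N_t(u_t)+1)$. Hence

$$
p_{t+1}-p_t=\tfrac1t\big(\xi^0_{t+1}+f_t(u_t)\big)+O(t^{-2}).
$$

Here $\xi^0_{t+1}$ vanishes outside row $u_t$, where it equals $(\mathbf e_{x_{t+1}}-P_t(u_t))/\mu_{p_t}(u_t)$. The matrix $f_t(u)$ vanishes outside row $u$, where it equals $(\Gamma(u)-p_t(u))/\mu_{p_t}(u)$.

We have $\sum_u\mu_\Gamma(u)f_t(u)=L_t(p_t)p_t$. The matrix-valued function $\Phi_t=Z_\Gamma f_t$ on $U$ therefore satisfies $\Phi_t-\hat\Gamma\Phi_t=f_t-L_t(p_t)p_t$. Put $\xi^1_{t+1}=\Phi_t(u_{t+1})-(\hat P_t\Phi_t)(u_t)$. On $G_t\cap G_{t+1}$,

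$$
f_t(u_t)-L_t(p_t)p_t=\xi^1_{t+1}+\big[\Phi_t(u_t)-\Phi_{t+1}(u_{t+1})\big]+(\Phi_{t+1}-\Phi_t)(u_{t+1})+O(1/t).
$$

Divide by $t$ and consider tail sums. The bracket contributes $O(1/t)$ by summation by parts. The next term is $O(1/t+|\varepsilon(t+1)-\varepsilon(t)|)$, so it also contributes $O(1/t)$, because each $\varepsilon_r$ is monotone. This proves (4) with $\xi_{t+1}=\mathbf 1_{G_t}(\xi^0_{t+1}+\xi^1_{t+1})$.

The conditional variance of $\langle\varphi,\xi^0_{t+1}(\cdot,m)\rangle$ is at least $h^2\varphi(u_t)^2$, and $|\xi^1_{t+1}|\le C|\Gamma-p_t|$. Now (5) follows from $(a+b)^2\ge a^2/2-b^2$. ∎

For a sequence $Y$, write $\|Y\|_t=\sup_{s\ge t}|Y_s|+\sum_{s\ge t}|Y_s|/s$. Doob's inequality gives $\mathbb E\sup_{s\ge t}|M_s|^2\le C/t$. Together with Borel–Cantelli along dyadic times, this yields

$$
\|E\|_t=O_{\mathbb P}(t^{-1/2}),\qquad E_t=O(t^{-1/2+\eta})\ \text{ a.s. for every }\eta>0 .
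\tag{6}
$$

#### 3.2.3 Convergence and loss of lags

The next lemma is a perturbed, discrete version of a consensus theorem of Hendrickx and Tsitsiklis (2013). The proof uses their sorted Lyapunov function.

**Lemma 3.4.** *Let $y_t\in\mathbb R^U$ be a bounded sequence satisfying*

$$
y_{t+1}(u)=y_t(u)+\sum_{v\ne u}a_t(u,v)\big(y_t(v)-y_t(u)\big)+\epsilon_t(u).
$$

*Suppose that $0\le a_t(u,v)\le K\min\{a_t(v,u),1/t\}$ for some $K\ge1$, and that $\sum_t|\epsilon_t|<\infty$. Then $\sum_t\sum_{u\neq v}a_t(u,v)|y_t(u)-y_t(v)|<\infty$, and $y_t$ converges.*

*Proof.* Interpolate $y$ linearly. For $\tau\in(t,t+1)$,

$$
\dot y_\tau(u)=\sum_{v\neq u}a_t(u,v)\big(y_\tau(v)-y_\tau(u)\big)+O(t^{-2}+|\epsilon_t|).
$$

Let $\Lambda(\tau)=\sum_i(2K)^{-i}y_{(i)}$, where $y_{(1)}\ge y_{(2)}\ge\cdots$ are the sorted coordinates of $y_\tau$. Outside finitely many points of each unit interval, the sorting permutation can be chosen locally constant. A pair of ranks $i<j$ then contributes to $\dot\Lambda$ the amount

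$$
(y_{(i)}-y_{(j)})\big[(2K)^{-j}a_t(j,i)-(2K)^{-i}a_t(i,j)\big]\le-\tfrac12(2K)^{-i}a_t(i,j)(y_{(i)}-y_{(j)}).
$$

Consequently $\dot\Lambda\le-c\sum_{u\ne v}a_t(u,v)|y_t(u)-y_t(v)|+O(t^{-2}+|\epsilon_t|)$. Since $\Lambda$ is bounded, integration proves the first claim. The increments of $y_t$ are then absolutely summable. ∎

Put $z_t=p_t+E_t$. By (4),

$$
z_{t+1}=z_t+\tfrac1tL_t(p_t)p_t=z_t+\tfrac1tL_t(p_t)z_t-\tfrac1tL_t(p_t)E_t .
\tag{7}
$$

By (3), (6) and the symmetry of $w_t$, Lemma 3.4 applies to each column of $z_t$. Hence $p_t$ converges to some $\Pi\in\mathcal K_h$, and

$$
\sum_tb_t<\infty,\qquad\text{where } b_t=\frac1t\sum_{u,v}w_t(u,v)\,|p_t(u)-p_t(v)| .
\tag{8}
$$

If $u,v$ differ only at a lag $r\notin\mathcal R$, then $\sum_tw_t(u,v)/t=\infty$, so (8) forces $\Pi(u)=\Pi(v)$. Changing one lag at a time proves part 2.

If $u,v$ differ at a retained lag, then $w_t(u,v)\to0$ by monotonicity. So $\Gamma_t(p_t)$ and $P_t$ also converge to $\Pi$, which proves part 1. We also record that $N_t(u)/t\to\mu_\Pi(u)>0$.

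#### 3.2.4 Survival of the retained lags

We show that an exact tie between two rows would require the past to determine a sum of future noise terms. This principle comes from non-convergence proofs for urns (Pemantle, 1990).

For each $t$, let $x'$ be a second text that agrees with $x$ up to time $t$ and is then generated conditionally independently by the same rule. Primes denote objects computed from $x'$.

**Lemma 3.5.** *Fix $m\in V$ and $a\in[0,\frac12)$. For $s\ge t$, let $\varphi_{t,s}\in\mathbb R^U$ be $\mathcal F_t$-measurable with $|\varphi_{t,s}|\le C(s/t)^a$. Suppose that $|\varphi_{t,s+1}-\varphi_{t,s}|\le C/t$ for $s<2t$. Put*

$$
W_t=\sqrt t\sum_{s\ge t}\frac{\langle\varphi_{t,s},\xi_{s+1}(\cdot,m)\rangle}{s}.
$$

*Let $B\subseteq\Omega_h$ be an event on which $\liminf_t|\varphi_{t,t}|>0$. If $(W_t-W_t')\mathbf 1_{B\cap B'}\to0$ in probability, then $\mathbb P(B)=0$.*

*Proof.* Since $t\sum_{s\ge t}(s/t)^{2a}s^{-2}\le C$, Azuma's inequality gives $\sup_t\mathbb EW_t^4<\infty$. Choose $B_t\in\mathcal F_t$ with $\mathbb P(B\triangle B_t)\to0$. Then also $\mathbb P(B'\triangle B_t)\to0$. So $(W_t-W'_t)\mathbf 1_{B_t}$ tends to zero in probability, and hence in $L^2$. By conditional independence, its second moment is $2\mathbb E[\mathbf 1_{B_t}\Sigma_t]$, where

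$$
\Sigma_t=t\sum_{s\ge t}s^{-2}\operatorname{Var}\big(\langle\varphi_{t,s},\xi_{s+1}(\cdot,m)\rangle\mid\mathcal F_s\big).
$$

Thus $\Sigma_t\mathbf 1_B\to0$ in probability.

On $B$, however, there is a random $\eta\in(0,1)$ such that, for each large $t$, some context $u$ has $|\varphi_{t,s}(u)|\ge\eta$ for all $s\in[t,(1+\eta)t]$. This context occurs $(\eta\mu_\Pi(u)+o(1))t$ times in that interval. By (5) and $\Gamma_s(p_s)-p_s\to0$, we get $\liminf_t\Sigma_t>0$ almost surely on $B$. Hence $\mathbb P(B)=0$. ∎

We also need a stability bound. Let $A_s$ be stochastic $U\times U$ matrices with $|A_s-I|\le C/s$, and write $A_{n,s}=A_{n-1}\cdots A_s$, with $A_{n,n}=I$. For any sequence $Y$,

$$
\sum_{s=t}^{n-1}A_{n,s+1}(Y_s-Y_{s+1})=A_{n,t+1}Y_t-Y_n+\sum_{s=t+1}^{n-1}A_{n,s+1}(I-A_s)Y_s .
\tag{9}
$$

Stochastic matrices do not increase $|\cdot|$, so this sum has norm at most $C\|Y\|_t$.

Fix a large $t$. On $G_t$, define the noiseless trajectory

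$$
\bar p_t=p_t,\qquad \bar p_{s+1}=A_s\bar p_s,\qquad A_s=I+\tfrac1sL_s(\bar p_s).
$$

It is $\mathcal F_t$-measurable, and it stays in $\mathcal K_h$ because each $A_s$ is stochastic. By Lemma 3.4, the limits $A_{\infty,s}=\lim_nA_{n,s}$ and $\bar\Pi=\lim_s\bar p_s$ exist.

The difference $D_s=p_s-\bar p_s$ satisfies $D_t=0$ and

$$
D_{s+1}=A_sD_s+E_s-E_{s+1}+\tfrac1s\big(L_s(p_s)-L_s(\bar p_s)\big)p_s .
$$

By (3) and the zero row sums, the last term has norm at most $Cb_s|D_s|$. Iterating and using (9),

$$
\sup_{s\ge t}|D_s|\le C\|E\|_t+C\Big(\sum_{s\ge t}b_s\Big)\sup_{s\ge t}|D_s| .
$$

The sum in parentheses tends to zero by (8). Using (6) and $\|E-M\|_t\le C/t$, we conclude that

$$
\sup_{s\ge t}|p_s-\bar p_s|=O_{\mathbb P}(t^{-1/2}),\qquad
\Pi-\bar\Pi=\sum_{s\ge t}\frac{A_{\infty,s+1}\,\xi_{s+1}}{s}+o_{\mathbb P}(t^{-1/2}).
\tag{10}
$$

For the second formula, let $n\to\infty$ on the right side of (9) with $Y=M$, using dominated convergence.

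Now let $u,v$ differ at a retained lag, and let $B=\Omega_h\cap\{\Pi(u,m)=\Pi(v,m)\}$. On $G_t$, let $\varphi_{t,s}$ be row $u$ minus row $v$ of $A_{\infty,s+1}$. Off $G_t$, set it to zero. Since $\varphi_{t,s}=\varphi_{t,s+1}A_{s+1}$, the bounds of Lemma 3.5 hold with $a=0$.

A step of the chain $A_s$ changes a retained lag with probability at most $C\sum_{r\in\mathcal R}\varepsilon_r(s)/s$, which is summable. So row $u$ of $A_{\infty,t+1}$ puts mass $1-o(1)$ on the contexts that agree with $u$ on $\mathcal R$, and likewise for $v$. These two sets are disjoint, which gives $\liminf_t|\varphi_{t,t}|>0$ on $B$.

By (10), on $B\cap B'$ both $W_t$ and $W'_t$ equal $\sqrt t\,(\bar\Pi(v,m)-\bar\Pi(u,m))+o_{\mathbb P}(1)$. Lemma 3.5 gives $\mathbb P(B)=0$. This proves part 3 and completes the proof of Theorem 3.1. ∎

## 4 Relation to Bayesian Sampling and Fixed-Weight Heads

This section compares the generated text with its prompt and with Bayesian sampling, and then examines fixed weights. The proofs are in Appendix C.

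### 4.1 Faithful Continuation

A retained lag might conceivably carry statistics unrelated to the prompt. For long prompts that use only retained lags, this does not happen.

**Proposition 4.1.** *Fix a schedule satisfying (A1). Let the prompt be a sample of length $T$ from a positive kernel $\pi$ that depends on exactly the lags in $\mathcal I$. Then (A2) holds with probability tending to one as $T\to\infty$. If $\mathcal I\subseteq\mathcal R$, then*

$$
\sup_{t\ge T}|p_t-\pi|=O_{\mathbb P}\Big(T^{-1/2}+\sum_{r\in\mathcal I}\sum_{t\ge T}\frac{e^{-\beta_r(t)}}t\Big).
$$

*If $\mathcal I\not\subseteq\mathcal R$, then under (A2) the distance $|\Pi-\pi|$ is almost surely at least a positive constant depending only on $\pi$.*

### 4.2 Interpolation versus Pseudo-Counts

Fix $\alpha>0$, and let $\mathbb Q$ be the law of the text generated from the same prompt by

$$
Q_t(u,m)=\frac{\alpha+N_t(u,m)}{d\alpha+N_t(u)} .
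$$

This is the hard head with BOS. By conjugacy, it amounts to drawing a kernel from the posterior under independent symmetric Dirichlet$(\alpha)$ priors on the rows, and then running that chain. Let $\mathbb P$ be the law of the text under (1).

**Theorem 4.2 (Equivalence or singularity).** *Assume (A1) and (A2). If $\sum_te^{-2\beta_r(t)}<\infty$ for every $r$, then $\mathbb P$ and $\mathbb Q$ are mutually absolutely continuous. Otherwise they are mutually singular.*

D'Angelo et al. (2026, Lemma 4.2) propose a schedule that imitates pseudo-counts without BOS. It is increasing and satisfies $e^{\beta(t)}\sim kt/(\alpha d^k)$. For a prompt containing every $(k+1)$-gram, it therefore generates text with exactly the same null events as the Bayesian sampler. In particular, its limit $\Pi$ has a density that is positive almost everywhere on the set of kernels.

### 4.3 The Forgetting Exponent

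Let the weights be fixed and finite. By Theorem 3.1, all rows of $\Pi$ equal one random positive vector $q$. With $\gamma_r=e^{\beta_r}-1$, define the $d\times d$ stochastic matrices

$$
K_r(i,j)=\frac{q_j(1+\gamma_r\mathbf 1\{i=j\})}{1+\gamma_rq_i}.
$$

Each has positive entries and is reversible. Its spectrum is nonnegative, because it is similar to $D(\mathbf 1\mathbf 1^\top+\gamma_rI)D$ for a positive diagonal matrix $D$. Let $\lambda_r$ be its second largest eigenvalue, and put $\theta=1-\max_r\lambda_r\in(0,1]$.

**Theorem 4.3 (Exact exponent).** *Under (A1) and (A2), with fixed finite weights, almost surely*

$$
\limsup_{t\to\infty}\frac{\log\operatorname{osc}(p_t)}{\log t}=-\min\{\theta,\tfrac12\}.
$$

At uniform $q$ we have $\theta=d/(d+\max_r\gamma_r)$, so sharp heads forget slowly. As an example, take $k=2$, $d=5$ and $\alpha=1$, and freeze the schedule above at length $64$. Then $\gamma\approx6.7$, and $\theta\approx0.43$ at uniform $q$.

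### 4.4 Arbitrary Keys and Queries

The i.i.d. limit requires neither a finite order nor the product form of $w_t$. It comes from the defining shift of an induction head: the key of a position describes what preceded the token being copied.

**Theorem 4.4.** *Let $y_t$ be the conditional law of $x_{t+1}$ given $\mathcal F_t$. Suppose that, for $t\ge T$,*

$$
y_t=\sum_{s=1}^ta_{t,s}\,\mathbf e_{x_s}+O(1/t),\qquad
a_{t,s}=\frac{\exp\langle\mathbf q_t,\mathbf k_s\rangle}{\sum_{j\le t}\exp\langle\mathbf q_t,\mathbf k_j\rangle},
$$

*where $\mathbf q_t$ is $\mathcal F_t$-measurable, $\mathbf k_s$ is $\mathcal F_{s-1}$-measurable, and all these vectors lie in a fixed ball of a finite-dimensional space. Then $y_t$ converges almost surely to some $q$, and the frequency of every word $m_1\cdots m_n$ tends to $q_{m_1}\cdots q_{m_n}$.*

The keys and queries may come from a network of any depth. The $O(1/t)$ term allows for a BOS token and finitely many masked positions.

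## 5 Conclusions

The two smoothing mechanisms of an induction head behave differently under generation. Bounded pseudo-counts have no effect on which lags survive. Interpolation removes every lag for which $\sum_te^{-\beta_r(t)}/t$ diverges. A head that generates by copying must therefore sharpen with length to sustain any dependence. The critical scale for this is $\log\log t$, and the critical scale for equivalence with Bayesian sampling is $\frac12\log t$.

## A Overview and Limitations

Appendix B discusses related work, and Appendix C proves the results of Section 4.

**Limitations.** We sample directly from the attention output, as in the construction of D'Angelo et al. (2026), and the context window is unbounded. A nonlinear readout, a different sampling temperature or a sliding window gives a different process, which our theorems do not cover. The results are asymptotic for fixed $k$ and $d$, and forgetting near the $\log\log t$ threshold is extremely slow. We report no experiments.

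## B Related Work

**Long generation.** Ildiz et al. (2024) relate one attention layer to context-conditioned Markov chains and study collapse onto few tokens. Xu and Fang (2026) obtain a first-order Markov limit, assuming that hidden states are stationary, mixing and elliptical.

The closest work is Blumer et al. (2026). They derive a limiting differential equation for deep transformers with fixed weights and a softmax readout. They prove convergence to a unique limit at high temperature, and they give an example that does not converge. Their readout bounds all token probabilities below. For (1), that bound has to be proved, the weights may diverge, and the equilibria form a continuum. Our architecture is more specialized, and in return we identify exactly which dependencies the limit has.

**Predictive resampling.** Effiezal Aswadi et al. (2026) recover a transformer's implicit posterior over Markov kernels from its rollouts. They note that the required exchangeability must be established separately for the trained model. Our results describe the infinite-rollout limit of this procedure for (1). With fixed finite weights, it is supported on i.i.d. kernels. Battiston and Cappello (2025) and Hilbert (2026) prove convergence for non-exchangeable predictive rules, including kernel density estimates with shrinking bandwidth. In our setting the kernel acts on contexts that the generated sequence itself selects, and the criteria are both necessary and sufficient.

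**Interacting urns.** The rows of $p_t$ can be viewed as interacting Pólya urns. For simultaneously updated urns with fixed interaction, synchronization goes back to Dai Pra et al. (2014). The change of rate at exponent $1/2$ appears in Crimaldi et al. (2016) and Aletti et al. (2017), and polarization is studied by Aletti et al. (2022). Theorem 4.3 is an analogue of those rate results. Here only one urn is updated at a time, each draw chooses the next urn, and the interaction depends on the counts and may vanish at a different speed for each lag.

## C Proofs for Section 4

We keep the notation of Section 3.2. On $G_t$, equation (1) gives

$$
P_t(u)=\sum_v\varpi_t(u,v)\,p_t(v)+O(1/t),\qquad
\varpi_t(u,v)=\frac{w_t(u,v)N_t(v)}{\sum_{v'}w_t(u,v')N_t(v')},
\tag{11}
$$

and $c\,w_t(u,v)\le\varpi_t(u,v)\le C\,w_t(u,v)$.

### C.1 Proof of Proposition 4.1

With probability tending to one, the prompt contains every $(k+1)$-gram, so (A2) holds. On the complementary event we may continue the text with $\pi$, which does not affect the claims. The case $\mathcal I\not\subseteq\mathcal R$ follows from part 2 of Theorem 3.1, so assume $\mathcal I\subseteq\mathcal R$.

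Let $\rho=\frac12\min_{u,m}\pi(u,m)$, and let $\sigma$ be the first $t\ge T$ with $|p_t-\pi|>\rho$. At times $k\le t<\sigma$, every token has conditional probability at least $\rho$. Indeed, after the prompt the rows of $P_t$ are convex combinations of rows of $p_t$ and the uniform law.

By Azuma's inequality, with probability tending to one, the count of every word of length at most $k+1$ is within $t^{2/3}$ of its compensator for all $t\ge T$. Induction on word length then shows that, for large $T$, the event $G_t$ holds for $T\le t\le\sigma$ with $h=\rho^{k+1}/2$. Also $|p_T-\pi|=O_{\mathbb P}(T^{-1/2})$, because $N_t(u,m)-\pi(u,m)N_t(u)$ is a martingale during the prompt.

On $G_t$, equation (11) and the one-step update give

$$
p_{t+1}=A_tp_t+\zeta_{t+1}+O(t^{-2}).
$$

Here $A_t$ is stochastic and differs from $I$ only in row $u_t$, whose off-diagonal entries are $\varpi_t(u_t,v)/(N_t(u_t)+1)$. The term $\zeta_{t+1}$, set to zero off $G_t$, is a martingale difference bounded by $C/t$.

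Since $\pi(u)=\pi(v)$ whenever $u,v$ agree on $\mathcal I$, we have $|A_t\pi-\pi|\le C\sum_{r\in\mathcal I}\varepsilon_r(t)/t$. Iterate the recursion for $p_t-\pi$ and apply (9) with $Y_t=\sum_{s\ge t}\zeta_{s+1}$. This gives

$$
\sup_{T\le t\le\sigma}|p_t-\pi|\le|p_T-\pi|+C\|Y\|_T+\frac CT+C\sum_{r\in\mathcal I}\sum_{t\ge T}\frac{\varepsilon_r(t)}t .
$$

As in (6), $\|Y\|_T=O_{\mathbb P}(T^{-1/2})$. The right side is therefore below $\rho$ with probability tending to one, which forces $\sigma=\infty$. ∎

### C.2 Proof of Theorem 4.2

We use the Kabanov–Liptser–Shiryaev criterion (Shiryaev, 1996, Chapter VII, §6). For two laws on sequences whose one-step conditional probabilities are all positive, put

$$
\mathcal H=\sum_{t\ge T}\sum_m\Big(\sqrt{P_t(u_t,m)}-\sqrt{Q_t(u_t,m)}\Big)^2 .
$$

Then $\mathbb Q\ll\mathbb P$ if and only if $\mathbb Q(\mathcal H<\infty)=1$, and $\mathbb Q\perp\mathbb P$ if and only if $\mathbb Q(\mathcal H=\infty)=1$. The same holds with the laws exchanged.

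Both samplers satisfy (A1) and (A2), so under either law some $\Omega_h$ occurs almost surely. On $G_t$, the $t$-th term of $\mathcal H$ is comparable to $|P_t(u_t)-Q_t(u_t)|^2$. By (11),

$$
P_t(u,m)-Q_t(u,m)=\sum_{v\ne u}\varpi_t(u,v)\big(p_t(v,m)-p_t(u,m)\big)+O(1/t).
\tag{12}
$$

This is $O(\max_r\varepsilon_r(t)+1/t)$. If every $\varepsilon_r$ is square-summable, then $\mathcal H<\infty$ almost surely under both laws, and they are equivalent.

Suppose instead that $\sum_t\varepsilon_r(t)^2=\infty$ for some $r$, and work under $\mathbb Q$. Fix $m$. By Theorem 3.1 for the hard head, the limits $\Pi(u,m)$ are distinct. Let $u^*$ give the largest one.

For $u=u^*$ and large $t$, every term of the sum in (12) is nonpositive. Keeping one $v$ that differs from $u^*$ only at lag $r$ gives

$$
Q_t(u^*,m)-P_t(u^*,m)\ge\eta\,\varepsilon_r(t)-C/t
$$

for some random $\eta>0$. The $j$-th visit to $u^*$ occurs by time $O(j)$, and $\varepsilon_r$ is nonincreasing. Hence $\sum_t\mathbf 1\{u_t=u^*\}\varepsilon_r(t)^2=\infty$, and so $\mathbb Q(\mathcal H=\infty)=1$. ∎

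### C.3 Proof of Theorem 4.3

Now $L_t=L$ does not depend on $t$. Since $\mu_\Pi=q^{\otimes k}$ and $\Gamma_t(\Pi)=\Pi$, we have $L(\Pi)=\bigotimes_rK_r-I$. The chain $\bigotimes_rK_r$ is reversible, with nonnegative spectrum and spectral gap $\theta$.

**Upper bound.** Let $\|\cdot\|_*$ be the $L^2$ norm modulo constants for the stationary law of this chain, summed over columns. It is equivalent to $\operatorname{osc}$. The matrix $L(p_t)-L(\Pi)$ tends to zero and annihilates constants, so (7) gives

$$
\|z_{t+1}\|_*\le\Big(1-\frac{\theta-o(1)}t\Big)\|z_t\|_*+\frac{C|E_t|}t .
$$

By (6), $\operatorname{osc}(p_t)=O(t^{-\rho})$ for every $\rho<\min\{\theta,\frac12\}$.

**The exponent is at most $1/2$.** Let $B=\Omega_h\cap\{\sqrt t\operatorname{osc}(p_t)\to0\}$. Fix $u\ne v$, and take $\varphi_{t,s}=\mathbf e_u-\mathbf e_v$ for $s\le2t$ and zero afterwards. We have $|L(p)p|\le C\operatorname{osc}(p)$, so summing (4) from $t$ to $2t$ shows that $W_t\to0$ on $B$. The pair $(W'_t,\mathbf 1_{B'})$ has the same law as $(W_t,\mathbf 1_B)$. Lemma 3.5 gives $\mathbb P(B)=0$.

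**The exponent is at most $\theta$.** It remains to show, for each rational $a\in(0,\frac12)$, that

$$
B=\Omega_h\cap\{\theta<a,\ \operatorname{osc}(p_s)=O(s^{-a})\}
$$

is null. On $B$, equations (6) and (7) also give $|p_s-\Pi|=O(s^{-a})$.

Choose measurably a left eigenvector $\psi$ of $L(\Pi)$ with eigenvalue $-\theta$ and $|\psi|=1$. Its entries sum to zero. Fix $m$, branch a second text at time $t$, and set $X_s=\langle\psi,(p_s-p'_s)(\cdot,m)\rangle$. On $B\cap B'$ we have $X_t=0$ and $X_s=O(s^{-a})$. Moreover,

$$
L(p_s)p_s-L(p'_s)p'_s=L(\Pi)(p_s-p'_s)+\big(L(p_s)-L(\Pi)\big)(p_s-p'_s)+\big(L(p_s)-L(p'_s)\big)p'_s .
$$

Both texts have the same noiseless trajectory, so (10) gives $\sup_{s\ge t}|p_s-p'_s|=O_{\mathbb P}(t^{-1/2})$. The last two terms are therefore $O_{\mathbb P}(t^{-1/2})\,s^{-a}$, uniformly in $s\ge t$. Here the random constant in $\operatorname{osc}(p'_s)=O(s^{-a})$ is tight, because its law does not depend on $t$.

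Put $Y_s=\langle\psi,(E_s-E'_s)(\cdot,m)\rangle$. Then (4) yields

$$
X_{s+1}=(1-\theta/s)X_s+Y_s-Y_{s+1}+O_{\mathbb P}(t^{-1/2})\,s^{-1-a}.
$$

Let $g_s(\theta)=\prod_{j=t}^{s-1}(1-\theta/j)^{-1}\le C(s/t)^\theta$. Multiply by $g_{s+1}(\theta)$ and sum over $s\ge t$. Since $\theta<a$, we have $g_sX_s\to0$, and so

$$
\sum_{s\ge t}g_{s+1}(\theta)(Y_s-Y_{s+1})=Y_t+\sum_{s\ge t}\frac{\theta\,g_{s+1}(\theta)}{s}Y_s=o_{\mathbb P}(t^{-1/2}).
\tag{13}
$$

We make two replacements in the middle expression. First, replacing $E,E'$ by $M,M'$ costs $O(1/t)$. Second, we replace $(\theta,\psi)$ by the $\mathcal F_t$-measurable pair

$$
(\theta_t,\psi_t)=\mathbb E\big[(\min\{\theta,a\},\psi)\mid\mathcal F_t\big],
$$

which converges to $(\theta,\psi)$ on $B$. For any $\tilde a\in(a,\frac12)$, this costs at most

$$
C\big(|\theta-\theta_t|+|\psi-\psi_t|\big)\Big(|M_t-M'_t|+\sum_{s\ge t}(s/t)^{\tilde a}\frac{|M_s-M'_s|}s\Big).
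$$

This is $o_{\mathbb P}(t^{-1/2})$, because $\mathbb E|M_s|\le Cs^{-1/2}$.

After both replacements, (13) says that $W_t-W'_t\to0$ in probability on $B\cap B'$, with $\varphi_{t,s}=g_{s+1}(\theta_t)\psi_t$. These coefficients satisfy the hypotheses of Lemma 3.5, so $\mathbb P(B)=0$. ∎

### C.4 Proof of Theorem 4.4

For a fixed vector $\mathbf q$, the sum $\sum_{s\le t}e^{\langle\mathbf q,\mathbf k_s\rangle}(\mathbf e_{x_s}-y_{s-1})$ is a martingale with bounded increments. It is also $O(t)$-Lipschitz in $\mathbf q$ on the ball. Azuma's inequality on a net of mesh $1/t$, followed by Borel–Cantelli, shows that it is almost surely $O(t^{2/3})$ uniformly over the ball.

Fix one coordinate of $y_t$ and denote it again by $y_t$. For a constant $c\in(0,1]$ and a finite random $\Theta$, we obtain

$$
\Big|y_t-\sum_{s\le t}a_{t,s}y_{s-1}\Big|\le\Theta t^{-1/3},\qquad \frac ct\le a_{t,s}\le\frac1{ct}.
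\tag{14}
$$

Let $y^*=\limsup_ty_t$ and $\eta_t=c^{-2}t^{-1}\sum_{s\le t}(y^*-y_{s-1})_+$. Since $\sum_sa_{t,s}(y_{s-1}-y^*)_+\to0$, equation (14) gives $c^3\eta_t\le y^*-y_t+o(1)$. Hence $\liminf_t\eta_t=0$.

Fix $t\ge\max\{T,2\}$ and put $A=12\Theta/c$. Define $\chi(n)=A(2t^{-1/3}-n^{-1/3})$ for $n\ge t$, and $\chi(n)=0$ for $n<t$. We show by induction that $y^*-y_n\le\eta_t+\chi(n)$ for all $n\ge t$.

The bounds on the weights give

$$
\sum_{s\le t}a_{n,s}(y^*-y_{s-1})\le\frac{ct}n\,\eta_t\le\eta_t\sum_{s\le t}a_{n,s}.
$$

Applying the induction hypothesis to the indices $s>t$, we get

$$
y^*-y_n\le\eta_t+\sum_{s\le n}a_{n,s}\,\chi(s-1)+\Theta n^{-1/3}.
$$

Now $\chi(s-1)\le\chi(n)$ for all $s\le n$, and $\chi(s-1)\le\chi(n)-An^{-1/3}/4$ for $s\le n/2$. The latter indices carry weight at least $c/3$, so the saving cancels $\Theta n^{-1/3}$. This completes the induction.

It follows that $\liminf_ny_n\ge y^*-\eta_t-2At^{-1/3}$. Letting $t\to\infty$ along a sequence with $\eta_t\to0$ shows that $y_n$ converges. The word frequencies follow by induction on length, as at the end of the proof of Lemma 3.2. ∎
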